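# LINES, PARABOLAS AND A CENTRAL LIMIT THEOREM FOR FUNCTIONAL CANONICAL VARIATES

Claude

*Autonomous unpublished manuscript*

Let $R_n$ be the maximal correlation between the two coordinates of a sum of $n$ i.i.d. pairs. We show that $R_n$ always converges, and we identify the limit. Suppose that some $R_n$ is less than 1 and that the marginals have finite variances and are lattice or nonsingular. If the conditional expectation operator is compact, or if one marginal has uniformly exponential tails, then all canonical correlations tend to those of the normal limit. We determine exactly which common marginals with finite variance guarantee this, and we show that it fails for circular $t$ distributions. If both marginals have uniformly exponential tails, both regressions vanish and the squares are correlated, then $R_n$ is of exact order $1/n$ and the optimal (ACE) transformations tend to parabolas. Finally, for $p$ independent predictors whose additive effects satisfy uniform tail and density bounds, the ACE operator is within $O(p^{-1/2})$ of rank one, whatever the link and the error distribution.

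*Key words and phrases.* ACE, maximal correlation, functional canonical variates, central limit theorem, Hoeffding decomposition, Cauchy's functional equation, horseshoe effect.

**1. Introduction.** The maximal correlation $R(X,Y)$ is the supremum of $\operatorname{corr}(\phi(X),\theta(Y))$ over all square-integrable transformations. The ACE algorithm of Breiman and Friedman (1985) estimates the maximizers. These form the leading pair in the singular value decomposition of a conditional expectation operator, whose singular values and functions are called functional canonical correlations and variates. For a normal pair with correlation $\rho$ they are $|\rho|^k$ and the Hermite polynomials [Gebelein (1941), Lancaster (1957)].

Buja (1990) showed how different matters can be for other distributions. On a uniform disk ACE returns two parabolas with correlation $1/3$. In the circular Pearson families, the quadratic variates have opposite orientation for light tails and equal orientation for heavy tails. When the disk is stretched to an ellipse, the parabolas give way abruptly to straight lines. Nearly deterministic data leave the transformations undetermined. Buja named two shortcomings of this analysis: It rests on solvable examples, and it treats a single predictor.

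We address both for distributions which arise by summation, as test scores and aggregated measurements do. Let $(X_i,Y_i)$ be independent copies of a pair $(X,Y)$ of nonconstant real variables, and put

$$S_n=X_1+\dots+X_n,\qquad T_n=Y_1+\dots+Y_n,\qquad R_n=R(S_n,T_n).$$

One might expect $R_n\to|\rho|$, where $\rho=\operatorname{corr}(X,Y)$. This does not follow from the central limit theorem, even in its local form, because the transformations may depend on $n$ and may concentrate on rare events. For example, if $X$ and $Y$ attain their largest values on the same event of positive probability, then $R_n=1$ for all $n$. We exclude this by the condition

$$\text{(N)}\qquad R_\ell<1\quad\text{for some }\ell\ge1 .$$

Call a distribution *regular* if it is lattice or has a nonzero absolutely continuous component. Say that a variable $X$ has *uniformly exponential tails* if, for some $L>0$ and all $t\geq0$,

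$$\text{(T)}\qquad \Pr(X>t+L)\le\tfrac12\Pr(X>t),\qquad \Pr(X<-t-L)\le\tfrac12\Pr(X<-t).$$

Bounded distributions, log-concave distributions and finite mixtures of these satisfy (T). Our results are as follows.

1. For every pair, $R_n$ converges to $\inf_nR_n$. Under (N), the limit is the largest correlation between approximate solutions of Cauchy's functional equation (Theorem 3.1).
2. Assume (N) and regular marginals with finite variances. If the conditional expectation operator of $(X,Y)$ is compact, as Breiman and Friedman assume, or if one marginal satisfies (T), then the $k$th canonical correlation of $(S_n,T_n)$ tends to $|\rho|^k$. For $\rho\ne0$ the variates tend to the Hermite polynomials (Theorem 5.1).
3. A common marginal with finite variance forces $R_n\to|\rho|$ for all pairs satisfying (N) if and only if it has a property which we call *rigidity* (Theorem 5.2). Regularity and (T) imply rigidity, and rigidity implies an exponential moment.
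4. Assume (N), standardized rigid marginals and $E[Y|X]=E[X|Y]=0$, and let $\kappa=\operatorname{Cov}(X^2,Y^2)\neq0$. Then $R_n\sim|\kappa|/(2n)$, and the optimal transformations tend to parabolas whose relative orientation is the sign of $\kappa$. For small linear regressions, with (N) holding uniformly, the switch to straight lines occurs at $|\rho|\sim|\kappa|/(2n)$ (Theorem 7.1).
5. Let a response depend on $p$ independent predictors only through a sum of effects which satisfy (T) and a lower density bound, both uniformly. Then all singular values of the ACE problem but the first are $O(p^{-1/2})$, and ACE recovers the sum if the signal is of larger order than this (Theorem 8.1).

Thus the parabolas, their orientation and the switchover are not peculiar to the Pearson families. Under the assumptions in item 4, they are the leading correction to the central limit theorem.

The classical bounds are $|\rho|\le R_n\le R_1$, the second by tensorization [Csáki and Fischer (1963), Witsenhausen (1975)]. Maximal correlation is lower semicontinuous under weak convergence [Bryc, Dembo and Kagan (2005), Chang and Chen (2024)], which gives lower bounds only. The use of the Hoeffding decomposition for maximal correlations of sums is due to Dembo, Kagan and Shepp (2001). The closest earlier work is that of Johnson (2020), who studied the second singular value of the pair $(X_1,S_n)$ in connection with Fisher information. Rigidity means that his constant $\Theta^{(m)}$ is positive for some $m$, and the case $k=N=1$ of our Lemma 2.1 is essentially his Proposition 5.2. Other borrowed ideas are credited where they are used.

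We treat populations only. The summands are i.i.d. in Sections 2–7 and the predictors are independent in Section 8.

**2. Two lemmas on functions of sums.** Let $H(X)$ be the space of centered square-integrable functions of $X$, and define $K:H(X)\to H(Y)$ by $Kf=E[f(X)|Y]$. Let $K_n$ be the corresponding operator for $(S_n,T_n)$. Its $k$th singular value $\lambda_k(n)$ is its distance from the operators of rank less than $k$, so that $\lambda_1(n)=R_n$. Canonical variates belonging to $\lambda_k(n)$ exist whenever this value exceeds the essential norm of $K_n$.

Whenever the variances are finite we standardize $X$ and $Y$. We then write $x\in H(X)$ and $y\in H(Y)$ for the identity functions, and $P$ and $Q$ for the projections onto their spans.

A square-integrable function of $S_n$ has the orthogonal decomposition [Hoeffding (1948), Efron and Stein (1981)]

$$h(S_n)=\sum_{A\subset\{1,\dots,n\}}h_{|A|}(X_i,\ i\in A),$$

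with symmetric kernels $h_k\in H(X)^{\otimes k}$. With $\hat h_k=\binom nk^{1/2}h_k$ we have $\|h\|^2=\sum_k\|\hat h_k\|^2$. Decompose $g(T_n)$ in the same way. Terms belonging to different index sets are uncorrelated, so

$$E[h(S_n)g(T_n)]=\sum_{k=0}^nc_k,\qquad c_k=\langle K^{\otimes k}\hat h_k,\hat g_k\rangle .$$

We put $c_k=0$ for $k>n$.

The kernels of a function of a sum are far from arbitrary. To express this, define a symmetric operator $D_m$ on $H(X)$ by

$$\langle D_mf,f\rangle=\min_hE\big[f(X_1)+\dots+f(X_m)-h(S_m)\big]^2 .$$

It measures how badly $f$ fails Cauchy's equation. Clearly $0\le D_m\le mI$, and $D_mx=0$ if the variance is finite. Fixing the value of $X_{m+1}$ shows that $D_m\le D_{m+1}$. Let $D_m^{(N)}$ denote $D_m$ applied to each of the first $N$ arguments of a kernel.

LEMMA 2.1. *Let $m\ge2$ and $1\le N\le k\le n$. If $k+N(m-1)\le n$, then*

$$\langle D_m^{(N)}h_k,h_k\rangle\le2^{mN}\max_{N\le j\le N(m-1)}\|h_{k+j}\|^2. \tag{2.1}$$

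*In all cases, with $C_m=2^{m+1}(m+1)$,*

$$\langle D_m^{(N)}\hat h_k,\hat h_k\rangle\le(C_mk/n)^N\|h\|^2. \tag{2.2}$$

PROOF. For a function $v$ of $X_1,\dots,X_m$, put $Gv=D_m^{1/2}(E[v|X_1]-Ev)$, and let $G'v$ be the sum of its Hoeffding terms of order at least 2. If $v$ lies in $V=L_2(S_m)$, then $G'v=v-Ev-\sum_iv_1(X_i)$. The definition of $D_m$ therefore gives $\|Gv\|\le\|G'v\|$ on $V$. By expansion in an orthonormal basis, this inequality extends to the tensor product of $V$ with any Hilbert space.

Choose disjoint index sets $B_1,\dots,B_N$ of size $m$ and $B_0$ of size $k-N$. In $h(S_n)$, integrate out all other variables and center with respect to each variable in $B_0$. The result $w$ is the sum of the Hoeffding terms with $B_0\subset A\subset B_0\cup\dots\cup B_N$. It depends on each of $B_1,\dots,B_N$ only through the sum over that block, so $w\in V^{\otimes N}\otimes H(X)^{\otimes(k-N)}$. Replacing $G$ by $G'$ in one block at a time, we get

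$$\|(G^{\otimes N}\otimes I)w\|^2\le\|(G'^{\otimes N}\otimes I)w\|^2 .$$

The left side is $\langle D_m^{(N)}h_k,h_k\rangle$. The right side is the sum of $\|h_{|A|}\|^2$ over those of the above sets $A$ which meet each of $B_1,\dots,B_N$ at least twice. This proves (2.1).

If $k+Nm>n/2$, then $C_mk/n\ge m$ and (2.2) is trivial. Otherwise, for $N\le j\le Nm$,

$$\binom nk\|h_{k+j}\|^2\le\|h\|^2\prod_{i=1}^j\frac{k+i}{n-k-i+1}\le\|h\|^2\Big(\frac{2(k+Nm)}n\Big)^N,$$

and (2.2) follows from (2.1) and $N\le k$. □

The second lemma disposes of the terms of high order. If $\|K\|<1$ they decay geometrically, a fact used in a similar way by Mossel (2010). Analytic continuation lets us manage with (N).

LEMMA 2.2. *Let $R_\ell\le r$, where $0<r<1$. There is an $M=M(\ell,r)$ such that, for all integers $n,J\ge1$ and all $h,g$ of norm at most 1,*

$$\Big|E[h(S_n)g(T_n)]-\sum_{k\le J}c_k\Big|\le\sum_{J<k\le MJ}|c_k|+3\cdot2^{-J}.$$

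PROOF. For complex $t$, let $K^{(t)}:L_2(X)\to L_2(Y)$ preserve constants and act as $tK$ on centered functions. Then

$$F(t)=\sum_kc_kt^k=\langle (K^{(t)})^{\otimes n}h,g\rangle .$$

Define $\varepsilon\in(0,1)$ by $(1+\varepsilon)^\ell=2-r$, and let $|t-1|\le\varepsilon$. Compress $(K^{(t)})^{\otimes\ell}$ to an operator from $L_2(S_\ell)$ to $L_2(T_\ell)$. The compression preserves constants and maps centered functions to centered functions. On the latter it differs from $K_\ell$ by at most $\max_{k\le\ell}|t^k-1|\le1-r$. Its norm is therefore at most 1.

Split the $n$ indices into blocks of size $\ell$ and fewer than $\ell$ single indices. Since $h$ and $g$ depend on each block only through its sum, we may use the compression on every block. Hence $|F(t)|\le(1+\varepsilon)^\ell\le2$.

Now expand $F$ about $t_0=1-\varepsilon/3$. By Cauchy's estimate on the disk of radius $2\varepsilon/3$, the Taylor polynomial of degree $J$, evaluated at 1, differs from $F(1)$ by at most $2\cdot2^{-J}$. Its value is $\sum_k\omega_kc_k$, where

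$$\omega_k=\Pr\{\operatorname{Binomial}(k,\varepsilon/3)\le J\}.$$

We have $\omega_k=1$ for $k\le J$, and $\omega_k\le2^J(1-\varepsilon/6)^k\le2^{-J}$ for $k\ge12J/\varepsilon$. Since $\sum|c_k|\le1$, the lemma holds with $M=12/\varepsilon$. □

**3. The limit of the maximal correlation.** No moment or regularity assumption is needed in this section. Call a sequence $(f_j)$ in the unit ball of $H(X)$ *asymptotically additive* if $\langle D_mf_j,f_j\rangle\to0$ as $j\to\infty$, for every $m$. Use the same definition in $H(Y)$, and let

$$\rho_*=\sup\ \limsup_{j\to\infty}E[f_j(X)g_j(Y)],$$

the supremum being over all asymptotically additive sequences $(f_j)$ and $(g_j)$.

THEOREM 3.1. *For every pair $(X,Y)$, the sequence $R_n$ converges to its infimum, and $R_n\ge\rho_*$ for all $n$. Under* (N) *the limit equals $\rho_*$.*

PROOF. Fix $n$. If $(f_j)$ is asymptotically additive, then $n^{-1/2}\sum_{i\le n}f_j(X_i)$ differs by $o(1)$ from its conditional expectation given $S_n$, which is centered and has norm at most 1. The same holds for $(g_j)$ and $T_n$. The two normalized sums have covariance $E[f_j(X)g_j(Y)]$, so $R_n\ge\rho_*$.

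If (N) fails, then $R_n=1$ for all $n$. Assume (N). Let $P_m$ be the spectral projection of $D_m$ for the interval $[0,1/m]$, and let $Q_m$ be its counterpart for $Y$. Then $I-P_m\le mD_m$. Also, $I-P_m^{\otimes k}$ is at most the sum of the $k$ operators $I-P_m$ acting on one argument each. By symmetry of the kernels and (2.2),

$$\|\hat h_k-P_m^{\otimes k}\hat h_k\|^2\le mC_mk^2\|h\|^2/n .$$

For fixed $m$ and $k$ we conclude that, uniformly over $h,g$ of norm at most 1,

$$c_k=\langle(Q_mKP_m)^{\otimes k}\hat h_k,\hat g_k\rangle+O(n^{-1/2}). \tag{3.1}$$

For centered $h,g$ we have $c_0=0$. Lemma 2.2 and the Cauchy–Schwarz inequality now give $\limsup_nR_n\le\|Q_mKP_m\|+3\cdot2^{-J}$ for all $m$ and $J$.

Since $D_m$ increases with $m$, vectors of norm at most 1 chosen from the ranges of $P_2,P_3,\dots$ form an asymptotically additive sequence, and likewise for the $Q_m$. Hence $\limsup_m\|Q_mKP_m\|\le\rho_*$. □

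Linear functions are additive, but there can be others. If $X$ takes the values $0$, $1$ and $\sqrt2$, then $S_n$ reveals how often each value occurred, and $D_m=0$. If $Y$ is of the same kind, then $R_n=R_1$ for all $n$. Regularity will exclude such arithmetic examples. A second source is a heavy tail, where a large sum reveals its largest term.

**4. Rigid distributions.** We call $X$, or its distribution, *rigid* if it has finite variance and

$$D_m\ge\delta(I-P)\qquad\text{for some }m\ge2\text{ and }\delta>0 .$$

Equivalently, in the ACE problem with response $S_m$ and predictors $X_1,\dots,X_m$, the second singular value is less than 1.

PROPOSITION 4.1. *Let $X$ have finite variance.*

(i) *If $X$ is regular and $D_mf=0$ for all $m$, then $f$ is linear.*

(ii) *If $X$ is regular and satisfies* (T), *then it is rigid.*

(iii) *If $X$ is rigid, then $Ee^{\varepsilon|X|}<\infty$ for some $\varepsilon>0$.*

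Johnson (2020) obtains rigidity from a Poincaré inequality and finite Fisher information, and shows that rigidity with $m=2$ implies finite moments. The next lemma adapts the underlying argument of Johnson and Barron (2004). We use one extra summand to supply smoothness and another to supply a Poincaré inequality, so that $X$ needs neither.

LEMMA 4.2. *Let $X,W,W'$ be independent, and let $X$ satisfy* (T). *Suppose that the laws of $W$ and $W'$ each dominate $c$ times Lebesgue measure on some interval of length $2L$, where $c>0$. Then, for square-integrable $f,F,G,h$,*

$$\operatorname{Var}[f(X)-bX]\le C\,E\big[h(X+W+W')-f(X)-F(W)-G(W')\big]^2,$$

*where $C=C(L,c)$, and $b$ depends only on $G$ and the interval chosen for $W'$. The same holds for integer variables and integer $L$ if $W$ and $W'$ each put mass at least $c$ on each of $2L+1$ consecutive integers.*

PROOF. By translation we may take both intervals to be $[-L,L]$, and by approximation we may take $h$ bounded. Let $U,U'$ be uniform on $[-L,L]$, independent of each other and of $X$. Put $Z=X+U$ and

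$$e=h(Z+U')-f(X)-F(U)-G(U').$$

Then $Ee^2$ is at most $(2Lc)^{-2}$ times the expectation in the lemma.

Fix a smooth probability density $\psi$ with compact support in $(-L,L)$. Let $\tilde h(z)=\int h(z+v)\psi(v)\,dv$ and $b=-\int G\psi'$. Since $\int\psi'=0$,

$$\tilde h(Z)-f(X)-F(U)-\textstyle\int G\psi=2L\,E[e\,\psi(U')|X,U],$$

$$\tilde h'(Z)-b=-2L\,E[e\,\psi'(U')|X,U].$$

Both right sides have mean square at most $C\,Ee^2$.

The density $q$ of $Z$ satisfies, for $z\ge0$,

$$2Lq(z)\ge\Pr(X>z-L)-\Pr(X>z+L)\ge\tfrac12\Pr(X>z-L)\ge\tfrac12\Pr(Z>z),$$

and similarly on the left. For smooth Lipschitz $w$ with $w(0)=0$, integration by parts therefore gives $Ew(Z)^2\le8L\,E|w(Z)w'(Z)|$. This yields the Hardy inequality $Ew(Z)^2\le64L^2Ew'(Z)^2$. Apply it to $w(z)=\tilde h(z)-\tilde h(0)-bz$. With the two identities above we obtain

$$\operatorname{Var}[f(X)-bX+F(U)-bU]\le C\,Ee^2,$$

and the claim follows from the independence of $X$ and $U$.

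In the integer case take $U,U'$ uniform on $\{-L,\dots,L\}$, $\tilde h=h$ and $b=G(1)-G(0)$. The values of $e$ at $U'=0$ and $U'=1$ replace the two identities, with a forward difference in place of the derivative. The tail bounds become $\Pr(Z\ge z)\le(4L+2)\Pr(Z=z)$ for $z\ge0$ and its mirror image. Summation by parts gives the Hardy inequality, and we conclude as before. □

PROOF OF PROPOSITION 4.1. (ii) If $X$ has an absolutely continuous component, the law of $S_2$ dominates a multiple of Lebesgue measure on some interval. For large $j$, the law of $S_j$ then does so on an interval of length $2L$. In the lattice case, make an affine change so that $X$ is integer valued with span 1; this affects (T) only through $L$. For large $j$, the support of $S_j$ contains $2L+1$ consecutive integers.

Take $m=2j+1$, and let $W$ and $W'$ be the sums of the two halves of $X_2,\dots,X_m$. In the definition of $D_m$, condition on $(X_1,W,W')$. Jensen's inequality and Lemma 4.2 give $\|(I-P)f\|^2\le C\langle D_mf,f\rangle$.

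(i) Use the same argument with $X_1$ conditioned on $|X_1|\le t$. The conditioned variable satisfies (T), and the error term is zero. Thus $f$ is almost surely affine on every bounded interval.

(iii) Suppose that there is no exponential moment, and fix $0<\eta<1$. For each $\varepsilon>0$ we can choose $t$ so that

$$u(s)=\exp(\varepsilon\min(|s|,t))-1$$

has $Eu(X)^2=\eta^2$. As $\varepsilon\to0$, $u$ tends to 0 pointwise, hence weakly in $L_2(X)$. By rigidity,

$$\Big\|u(S_m)-\sum_iu(X_i)\Big\|\ge\delta^{1/2}\eta-o(1).$$

Write $u_i=u(X_i)$. Subadditivity of $\min(|s|,t)$ gives

$$|u(S_m)-u_1|\le(1+u_1)\Big(\prod_{i\ge2}(1+u_i)-1\Big),$$

and likewise for the other indices. Using this for the index with the largest $u_i$, we get

$$\Big|u(S_m)-\sum_iu_i\Big|\le2\sum_{i<j}\sqrt{u_iu_j}+\sum_{|A|\ge2}\prod_{i\in A}u_i .$$

The right side has norm at most $m^2Eu(X)+2^m\eta^2=2^m\eta^2+o(1)$. For small $\eta$ this is a contradiction. □

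**5. The central limit theorem.** Let $H_k$ denote the Hermite polynomials, orthonormal for the standard normal distribution.

THEOREM 5.1. *Assume* (N). *Let each of $X$ and $Y$ have finite variance and be regular or rigid. Then*

$$|\rho|\le\lim_nR_n\le\max(|\rho|,\|K\|_{\rm ess}). \tag{5.1}$$

*Suppose in addition that $K$ is compact or that at least one of $X,Y$ is rigid. Then, for every $k\geq1$,*

$$\lambda_k(n)\to|\rho|^k .$$

*If also $\rho\ne0$, the $k$th canonical variates $\phi_{k,n},\theta_{k,n}$ exist for large $n$ and are unique up to a common sign. With a suitable choice of this sign,*

$$\phi_{k,n}(S_n)-H_k(S_n/\sqrt n)\to0,\qquad\theta_{k,n}(T_n)-(\operatorname{sgn}\rho)^kH_k(T_n/\sqrt n)\to0$$

*in probability.*

PROOF. The lower bound in (5.1) is obvious. The forms $\langle D_mf,f\rangle$ are weakly lower semicontinuous. By Proposition 4.1(i) or by rigidity, every weak limit point of an asymptotically additive sequence is therefore linear. In the definition of $\rho_*$ we may pass to subsequences and assume $f_j\to\alpha x$ and $g_j\to\beta y$ weakly. Then

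$$\limsup_j\langle Kf_j,g_j\rangle\le|\alpha\beta\rho|+\|K\|_{\rm ess}\sqrt{1-\alpha^2}\sqrt{1-\beta^2},$$

and (5.1) follows from Theorem 3.1.

Next, $P_m-P$ is a projection whose range is orthogonal to $x$. For $\|f\|\le1$ the sequence $(P_m-P)f$ is asymptotically additive, so it tends weakly to 0. As $\|(P_m-P)f\|^2=\langle(P_m-P)f,f\rangle$, we find that $P_m\to P$ strongly. Likewise $Q_m\to Q$ strongly. If $X$ is rigid, then $P_m=P$ for large $m$, and similarly for $Y$. Under either of the additional assumptions, therefore,

$$Q_mKP_m\to QKP=\rho\langle\cdot,x\rangle y\quad\text{in norm.} \tag{5.2}$$

Introduce the orthonormal statistics

$$e_k=\binom nk^{-1/2}\sum_{|A|=k}\ \prod_{i\in A}X_i .$$

Put $\xi_k=E[e_k|S_n]$, and define $\eta_k$ in the same way from the $Y_i$. Then $\langle\hat h_k,x^{\otimes k}\rangle=\langle h,\xi_k\rangle$. By (3.1) and (5.2), for each fixed $k$,

$$c_k=\rho^k\langle h,\xi_k\rangle\langle g,\eta_k\rangle+o(1),$$

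uniformly over $h,g$ of norm at most 1. Lemma 2.2 gives

$$\limsup_n\Big\|K_n-\sum_{k=1}^J\rho^k\langle\cdot,\xi_k\rangle\eta_k\Big\|\le|\rho|^{J+1}+3\cdot2^{-J}. \tag{5.3}$$

The right side tends to 0 with $J$, because $|\rho|\le R_\ell<1$.

It is classical that $e_k-H_k(S_n/\sqrt n)\to0$ in probability [Rubin and Vitale (1980), Dynkin and Mandelbaum (1983)]. This follows from Newton's identities, since $\sum_i(X_i/\sqrt n)^j$ tends to 1 for $j=2$ and to 0 for $j\ge3$. The second moment of $e_k$ equals that of its limit law, so $e_k^2$ is uniformly integrable in $n$. Truncating $e_k$ and $H_k(S_n/\sqrt n)$ at a high level shows that the $L_2$ distance of $e_k$ from the functions of $S_n$ tends to 0. In other words, $\|e_k-\xi_k\|\to0$.

Hence $\xi_1,\dots,\xi_J$ are within $o(1)$ of an orthonormal system, and so are $\eta_1,\dots,\eta_J$. Singular values are 1-Lipschitz in the operator norm, so (5.3) gives $\lambda_k(n)\to|\rho|^k$. If $\rho\ne0$, these limits are distinct and positive. The remaining assertions then follow from (5.3) and the norm continuity of spectral projections at isolated simple eigenvalues. □

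REMARK. For $\rho\neq0$, the second variate is asymptotically a quadratic function of the first. This is the horseshoe effect, obtained here without the total positivity used by Schriever (1983). If moreover both regressions of $(X,Y)$ are linear, then the standardized sums are canonical variates with correlation $|\rho|$, while $\lambda_2(n)\to\rho^2$. So $R_n=|\rho|$ *exactly* for all large $n$.

Rigidity cannot be replaced by a weaker condition on the marginal.

THEOREM 5.2. *A nondegenerate distribution $\mu$ with finite variance is rigid if and only if $R_n\to|\rho|$ for every pair with both marginals $\mu$ which satisfies* (N). *If $\mu$ is not rigid, there is such a pair with $R_1<1$, $\rho=0$ and $\inf_nR_n>0$.*

PROOF. One direction is Theorem 5.1. If $\mu$ is not rigid, there are unit vectors $f_m\perp x$ with $\langle D_mf_m,f_m\rangle\le1/m$. They are asymptotically additive, and a subsequence converges weakly to some $f\perp x$. Bounded functions are dense in $H(X)$, so there is a centered $u$ with $|u|\le1$, $\langle u,f\rangle=0$ and $a=\langle u,x\rangle^2>0$.

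With probability $\varepsilon=a/(2+a)$, draw $X$ from $\mu$ and let $Y=X$. Otherwise draw $(X,Y)$ from the density $1-u(s)u(t)/2$ with respect to $\mu\times\mu$. Then

$$K=\varepsilon I-\tfrac12(1-\varepsilon)\langle\cdot,u\rangle u .$$

Thus $\|K\|<1$ and $\rho=0$, whereas $\langle Kf_m,f_m\rangle\to\varepsilon$ along the subsequence. By Theorem 3.1, $R_n\ge\varepsilon$ for all $n$. □

**6. Bivariate $t$ distributions: Dependence which survives summation.** Buja (1990), Section 12, found the polynomial eigenfunctions of the circular $t$ distributions and set the continuous spectrum aside. Under summation it is the essential norm that persists.

PROPOSITION 6.1. *Let $(X,Y)$ have density proportional to $(1+s^2+t^2)^{-a-1}$, with $a>1$. Then*

$$\lim_nR_n=\|K\|_{\rm ess}=\gamma_a,\qquad\text{where }\ \gamma_a=\frac{\Gamma((a+1)/2)^2}{\sqrt\pi\,\Gamma(a+1/2)}.$$

With four degrees of freedom ($a=2$), the maximal correlation thus never falls below $1/3$, although the density of the normalized sums converges uniformly to that of two independent normal variables.

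PROOF. We keep the given scale. Then $Y=\sqrt{1+X^2}\,V$, where $V$ is independent of $X$ and has density proportional to $(1+v^2)^{-a-1}$. A beta integral gives $E|V|^a=\gamma_a$, and $\gamma_a<1$ by strict log-convexity of $\Gamma$.

The density of $(X,Y)$ with respect to the product of its marginals is square-integrable, for that product, over the region where one coordinate is at most $t$ in absolute value. This region contributes a compact operator. For $f$ and $g$ vanishing on $[-t,t]$, the Cauchy–Schwarz inequality gives

$$|Ef(X)g(Y)|\le\big(Ef(X)^2|Y/X|^a\big)^{1/2}\big(Eg(Y)^2|X/Y|^a\big)^{1/2}\le\gamma_a(1+t^{-2})^{a/2}\|f\|\|g\| .$$

Hence $\|K\|_{\rm ess}\le\gamma_a$. If $\|K\|$ were 1, it would therefore be attained by a nonconstant relation $f(X)=g(Y)$, which a positive density rules out. So (N) holds, and (5.1) gives $\lim R_n\le\|K\|_{\rm ess}\le\gamma_a$.

For the lower bound, let $\chi\geq0$ be smooth with compact support and $\int\chi^2=1$. Put $F(s)=|s|^a\chi(\log|s|)$ and $f_t(s)=F(s/t)$. The marginal density is asymptotic to a multiple of $|s|^{-2a-1}$. As $t\to\infty$, $Ef_t(X)^2$ is therefore of exact order $t^{-2a}$, and $Ef_t(X)=o(\|f_t\|)$.

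The function $F$ is bounded, Lipschitz and zero near the origin. So $f_t(S_m)-\sum_if_t(X_i)$ vanishes unless some $|X_i|$ exceeds a fixed multiple of $t$. In that case it is bounded by $C\min(1,\sum_{j\ne i}|X_j|/t)$. By independence its mean square is $o(t^{-2a})$. The standardized $f_t$ are thus asymptotically additive. Finally, by dominated convergence,

$$\operatorname{corr}(f_t(X),f_t(Y))\to E\Big[|V|^a\int\chi(u)\chi(u+\log|V|)\,du\Big].$$

Replace $\chi(u)$ by $b^{-1/2}\chi(u/b)$ and let $b\to\infty$. This gives $\rho_*\ge\gamma_a$. □

**7. Null situations: The parabolas.** For $\rho=0$, Theorem 5.1 says nothing about the shape of the transformations. We now find the leading term of $K_n$. In this section a variate $\phi_n$ is said to converge to $H_j$ if $\|\phi_n(S_n)-H_j(S_n/\sqrt n)\|\to0$, and likewise for functions of $T_n$.

THEOREM 7.1. *Let $X$ and $Y$ be standardized and rigid, and put $\kappa=\operatorname{Cov}(X^2,Y^2)$.*

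(i) *If* (N) *holds and $E[Y|X]=E[X|Y]=0$, then $nR_n\to|\kappa|/2$. If $\kappa\ne0$, the optimal transformations exist for large $n$ and converge, up to a common sign, to $H_2$ and $(\operatorname{sgn}\kappa)H_2$.*

(ii) *If* (N) *holds, $\kappa\ne0$, and both $(-X,Y)$ and $(X,-Y)$ are distributed as $(X,Y)$, then for every $k\ge1$*

$$\lambda_k(n)\sim1\cdot3\cdots(2k-1)\Big(\frac{|\kappa|}{2n}\Big)^k,$$

*and each of the two $k$th canonical variates converges, up to sign, to $H_{2k}$.*

(iii) *Let the joint law vary with $n$, while the marginals stay fixed and $R_\ell\le r$ for fixed $\ell$ and $r<1$. Suppose that $E[Y|X]=\rho X$ and $E[X|Y]=\rho Y$, with $n\rho\to\tau\in\mathbb R$ and $\kappa\to\kappa_0$. Then*

$$nR_n\to\max(|\tau|,|\kappa_0|/2).$$

*If $|\tau|>|\kappa_0|/2$, the optimal transformations are exactly linear for large $n$. If $|\tau|<|\kappa_0|/2$, they converge, up to a common sign, to $H_2$ and $(\operatorname{sgn}\kappa_0)H_2$.*

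For the uniform disk, $\kappa=-1/3$. Hence $R_n\sim1/(6n)$, and the parabolas have opposite orientation. Part (ii) may be compared with the Pearson Type II family with parameter $a$, whose $k$th canonical correlation is $\prod_{i\le k}(2i-1)/(2a+2i-1)$ [Buja (1990), Proposition 9.1]. To leading order, every pair covered by (ii) acquires these values, with $a=n/|\kappa|$.

The theorem rests on the fact that $K_n$ is, to any order, an operator between spaces of polynomials. Let $\Pi_d$ and $\Pi'_d$ be the projections onto the centered polynomials of degree at most $d$ in $S_n$ and $T_n$. All moments exist by Proposition 4.1(iii).

PROPOSITION 7.2. *Let the marginals be fixed and rigid. Let the joint law vary with $n$ subject to $R_\ell\le r<1$, with $\ell$ and $r$ fixed, and $\rho=O(n^{-1/2})$. For every $\gamma>0$ and every sufficiently large fixed $d$,*

$$\|K_n-\Pi'_dK_n\Pi_d\|=O(n^{-\gamma}).$$

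PROOF. Choose $m$ and $\delta$ which serve for the rigidity of both marginals. Constants below do not depend on $n$, $h$ or $g$.

*Step 1.* We show that if $h$ is centered, $\|h\|\le1$ and $\Pi_dh=0$, then

$$\sigma=\max_{1\le k\le d}\|h_k\|=O(n^{-(d+1)/2}). \tag{7.1}$$

Define the Appell polynomials $a_k$, of degree $k$, by

$$\sum_ka_k(S_n)t^k=\prod_{i=1}^n\frac{e^{tX_i}}{Ee^{tX}} .$$

The $j$th Hoeffding kernel $a_{k,j}$ of $a_k$ is the coefficient of $t^k$ in $\prod_{i\le j}(e^{tX_i}/Ee^{tX}-1)$. It does not depend on $n$, it vanishes for $j>k$, and $a_{k,k}=x^{\otimes k}$. For $1\le k\le d$ we have

$$0=\langle h,a_k\rangle=\sum_{j=1}^k\binom nj\langle h_j,a_{k,j}\rangle,$$

so that $\|P^{\otimes k}h_k\|=|\langle h_k,x^{\otimes k}\rangle|\le C\sigma/n$. On the other hand, rigidity, symmetry and (2.1) with $N=1$ give

$$\|h_k-P^{\otimes k}h_k\|^2\le k\delta^{-1}2^m\max_{k<j<k+m}\|h_j\|^2 .$$

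For $d<j<d+m$ we have $\|h_j\|\le\binom nj^{-1/2}=O(n^{-(d+1)/2})$. Downward induction from $k=d$ now yields $\sigma\le C(\sigma/n+n^{-(d+1)/2})$, which proves (7.1).

*Step 2.* For arbitrary $h,g$ of norm at most 1 and $N\le k$, we claim that

$$|c_k|\le(Ck/n)^{N/2}, \tag{7.2}$$

with $C$ independent of $k$. In each of the first $N$ factors of $K^{\otimes k}$ substitute

$$K=QKP+K(I-P)+(I-Q)KP .$$

This produces $3^N$ terms. By rigidity and symmetry, a term with $N_0,N_1,N_2$ factors of the three kinds is bounded by

$$|\rho|^{N_0}\,\delta^{-(N_1+N_2)/2}\langle D_m^{(N_1)}\hat h_k,\hat h_k\rangle^{1/2}\langle D_m^{(N_2)}\hat g_k,\hat g_k\rangle^{1/2},$$

where the second $D_m$ is that of $Y$. Now (7.2) follows from (2.2) and $\rho=O(n^{-1/2})$.

*Step 3.* Fix an integer $N>2\gamma$ and $d\ge2N$. Let $h$ be as in Step 1 and $\|g\|\le1$. For $k<N$, (7.1) gives $|c_k|\le n^{k/2}\sigma=O(n^{-N/2})$. For $k\ge N$ use (7.2). Lemma 2.2 with $J=\lceil N\log_2n\rceil$ then gives

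$$|E[h(S_n)g(T_n)]|=O\big(n^{-N/2}(\log n)^{1+N/2}\big).$$

Thus $\|K_n(I-\Pi_d)\|=O(n^{-\gamma})$. Exchanging $X$ and $Y$ gives the same bound for $(I-\Pi'_d)K_n$. □

PROOF OF THEOREM 7.1. Put $\tilde a_i=\sqrt{i!}\,n^{-i/2}a_i(S_n)$, and define $\tilde b_j$ likewise from $T_n$. As a polynomial in $S_n/\sqrt n$, $\tilde a_i$ has coefficients which tend to those of $H_i$. The moments of $S_n/\sqrt n$ tend to the normal moments. Hence $\tilde a_i$ converges to $H_i$, and the Gram matrix of $\tilde a_1,\dots,\tilde a_d$ tends to the identity. The dual basis $\alpha_1,\dots,\alpha_d$ of the range of $\Pi_d$ therefore also converges to $H_1,\dots,H_d$. So does the basis $\beta_1,\dots,\beta_d$ dual to the $\tilde b_j$. We have

$$\Pi'_dK_n\Pi_d=\sum_{i,j=1}^dB_{ij}\langle\cdot,\alpha_i\rangle\beta_j,\qquad B_{ij}=E[\tilde a_i\tilde b_j].$$

Let $\kappa_{uv}$ be the joint cumulants of $(X,Y)$. Each is bounded in terms of the marginals. By the generating function of the Appell polynomials, $B_{ij}/\sqrt{i!\,j!}$ is the coefficient of $s^it^j$ in

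$$\exp\Big(\sum_{u,v\ge1}\kappa_{uv}\,n^{1-(u+v)/2}\frac{s^ut^v}{u!\,v!}\Big). \tag{7.3}$$

We begin with (iii), which contains (i). Linear regression gives $E[Ye^{sX}]=\rho E[Xe^{sX}]$, so $\kappa_{u1}=\rho\kappa_{u+1,0}=O(1/n)$. Similarly $\kappa_{1v}=O(1/n)$. Also $\kappa_{22}=\kappa-2\rho^2$. Coefficient by coefficient, the exponent in (7.3) is thus

$$n^{-1}(\tau st+\kappa_0s^2t^2/4)+o(1/n).$$

Proposition 7.2 with $\gamma=2$ gives

$$\big\|nK_n-\tau\langle\cdot,\alpha_1\rangle\beta_1-\tfrac12\kappa_0\langle\cdot,\alpha_2\rangle\beta_2\big\|\to0 .$$

This proves the limit for $nR_n$ and the convergence to parabolas. The standardized sums are canonical variates with correlation $|\rho|$. If $|\tau|>|\kappa_0|/2$, this value eventually exceeds $\lambda_2(n)$, so they are the optimal pair.

In (ii), $\kappa_{uv}$ and $B_{uv}$ vanish unless $u$ and $v$ are both even. Every term in the exponent of (7.3) is then a multiple of $s^2t^2$. Consequently $n^{i+j}B_{2i,2j}$ is a polynomial in $n$ of degree at most $\min(i,j)$, and

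$$B_{2i,2j}=O(n^{-\max(i,j)}),\qquad n^iB_{2i,2i}\to\frac{(2i)!}{i!}\Big(\frac\kappa4\Big)^i=1\cdot3\cdots(2i-1)\Big(\frac\kappa2\Big)^i .$$

Write the matrix $(B_{2i,2j})$ as $\Delta B'\Delta$, with $\Delta=\operatorname{diag}(n^{-i/2})$. Then $B'$ tends to an invertible diagonal matrix. In its triangular factorization $B'=\mathcal L\mathcal D\mathcal U$, the unit lower and upper triangular factors $\mathcal L$ and $\mathcal U$ tend to $I$. So do $\Delta\mathcal L\Delta^{-1}$ and $\Delta^{-1}\mathcal U\Delta$, whose off-diagonal entries are smaller still. Absorb these two matrices into the bases. Proposition 7.2, with $\gamma=k+1$ and a large even $d\ge2k$, gives

$$K_n=\sum_{i\le d/2}\Lambda_i\langle\cdot,\alpha'_i\rangle\beta'_i+O(n^{-k-1}),$$

where $\Lambda_i\sim B_{2i,2i}$ and where $\alpha'_i$ and $\beta'_i$ converge to $H_{2i}$.

The sum is a diagonal matrix composed with two maps which are asymptotically isometric. Its singular values are therefore $|\Lambda_i|(1+o(1))$, and $\lambda_k(n)\sim|\Lambda_k|$. The variate $\phi_{k,n}=K_n^*\theta_{k,n}/\lambda_k(n)$ lies within $O(1/n)$ of the span of $\alpha'_1,\dots,\alpha'_k$, and it is orthogonal to the earlier variates. By induction on $k$ it converges, up to sign, to $H_{2k}$. The same argument applies to $\theta_{k,n}$. □

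REMARK. If a fixed pair with rigid marginals satisfies (N) and is merely uncorrelated, then Proposition 7.2 and (7.3) give

$$\sqrt{2n}\,R_n\to\max(|EX^2Y|,|EXY^2|).$$

The two terms of order $n^{-1/2}$ each match a straight line with a parabola.

**8. Many predictors.** Buja (1990) expected the indeterminacy of ACE to recede when several strong predictors are present. For independent predictors, Lemma 4.2 yields a quantitative version of this.

In this section $X_1,\dots,X_p$ are independent predictors with values in arbitrary spaces, not necessarily identically distributed. Let $U_j=\phi_j(X_j)$ be centered effects, and put $S=\sum_jU_j$ and $Z=S/\|S\|$. We assume that *the response $Y$ is conditionally independent of the predictors given $S$*. This covers additive models with any link and any independent error. The ACE problem is the singular value problem for

$$\mathcal T\theta=\sum_{j=1}^pE[\theta(Y)|X_j],\qquad\theta\in H(Y).$$

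THEOREM 8.1. *Suppose that every $U_j$ satisfies* (T) *with the same $L$, and that its law dominates $c$ times Lebesgue measure on some interval of length $c>0$. There is a constant $C=C(L,c)$ such that*

$$\|\mathcal T\theta-\langle\theta(Y),Z\rangle Z\|\le Cp^{-1/2}\|\theta\|\qquad\text{for all }\theta\in H(Y). \tag{8.1}$$

*In particular, the second singular value of $\mathcal T$ is at most $Cp^{-1/2}$.*

*Let $\eta=\|E[Z|Y]\|$. If $\eta>Cp^{-1/2}$, the standardized optimal transformations exist and are unique up to a common sign. The sine of the angle between the optimal additive predictor and $S$ is at most $C/(\eta\sqrt p)$. The sine of the angle between the optimal $\theta(Y)$ and $E[S|Y]$ is at most $C^2/(\eta^2p)$.*

PROOF. Let $\|\theta\|=1$. Take the Hoeffding decomposition $\sum_Ah_A$ of $E[\theta(Y)|S]$ with respect to $U_1,\dots,U_p$. Its first-order terms are $h_{\{j\}}=E[\theta(Y)|X_j]$. For an index set $B$ put

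$$w(B)=\sum_{A\subset B,\ |A|\ge2}\|h_A\|^2 .$$

Fix $m\ge2$ with $mc>2L$. Any sum of $m$ of the $U_j$ then satisfies the condition imposed on $W$ in Lemma 4.2, with a constant depending only on $L$ and $c$. We may assume $p\ge8m$, since otherwise (8.1) holds for large $C$.

Let $B$ have $2m$ elements, and let $W,W'$ be the sums of the $U_j$ over its two halves. For $i\notin B$, the sum of the $h_A$ over $A\subset B\cup\{i\}$ is a function of $U_i+W+W'$. Its squared distance from $\sum_{j\in B\cup\{i\}}h_{\{j\}}$ is $w(B\cup\{i\})$. Conditioning on $(U_i,W,W')$ and applying Lemma 4.2, we get

$$\|h_{\{i\}}-b_BU_i\|^2\le Cw(B\cup\{i\}),$$

where $b_B$ does not depend on $i$.

A random set of size $2m+1$ contains a given $A$ with $|A|\ge2$ with probability at most $(2m+1)^2/p^2$. Hence the average of $\sum_{i\notin B}w(B\cup\{i\})$ over $B$ is at most $C/p$. Averaging over pairs of disjoint sets, we find disjoint $B$ and $B'$ such that

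$$\sum_{i\notin B}\|h_{\{i\}}-b_BU_i\|^2+\sum_{i\notin B'}\|h_{\{i\}}-b_{B'}U_i\|^2\le C/p .$$

The variances of the $U_i$ are bounded above and below in terms of $L$ and $c$, and at least $p/2$ indices occur in both sums. Therefore $(b_B-b_{B'})^2\le C/p^2$. Using the second sum for the indices in $B$, we obtain $\|\mathcal T\theta-b_BS\|^2\le C/p$. The multiple of $S$ closest to $\mathcal T\theta$ is $\langle\theta(Y),Z\rangle Z$, so (8.1) follows.

Let $v=E[Z|Y]$. The remainder in (8.1) is orthogonal to $Z$, so

$$\mathcal T^*\mathcal T=\langle\cdot,v\rangle v+\mathcal R,\qquad0\le\mathcal R\le(C^2/p)I .$$

If $\eta^2>C^2/p$, the top of the spectrum is a simple eigenvalue $\lambda^2\ge\eta^2$. For its unit eigenfunction $\theta$, the component orthogonal to $v$ equals that of $\mathcal R\theta/\lambda^2$. This gives the second bound on the angles. The optimal additive predictor is $\mathcal T\theta/\lambda$, and the first bound follows from (8.1). □

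REMARK. This is an additive counterpart of the robustness of linear regression to the link [Li and Duan (1989), Hall and Li (1993)]. The response transformation which is recovered is $E[S|Y]$. It need not be the one which makes the errors additive.

The tail assumption cannot be dropped. Let the $U_j$ be i.i.d. with finite variance but no exponential moment, and let $Y=S$. By Proposition 4.1(iii), the second singular value of $\mathcal T$ equals 1 for every $p\ge2$. With such effects, no number of equally strong predictors opens a spectral gap.

**9. Conclusions.** For sums of i.i.d. pairs which satisfy (N), we have found the following.

1. The dependence which ACE can see in the limit is the dependence between approximately additive functions of the summands (Section 3).
2. With rigid marginals, or with regular marginals of finite variance and a compact operator, only the ordinary correlation remains. If it is not zero, the leading variates approach a straight line and a horseshoe (Section 5).
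3. Heavy tails can keep the maximal correlation away from zero even though the normalized sums are asymptotically independent (Section 6).
4. With rigid marginals, vanishing regressions and correlated squares, the optimal transformations approach parabolas. A single fourth cumulant determines their correlation, their orientation and the point at which straight lines take over (Section 7).

For many independent predictors, the same stability of Cauchy's equation makes ACE well determined, provided the effects obey uniform tail and density bounds and the signal is not too weak (Section 8).
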